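# Computational Lower Bounds for Recovery of Diffusion Network Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Honorio proved a lower bound of order $k\log p$ on the number of cascades needed to find the $k$ parents of a node among $p$ candidates, and asked whether an algorithm can meet it in continuous time. We study how far this bound can be improved for networks with several children, each of which follows their two-layer model exactly. We construct an ensemble with $O(\log k)$ children, coupled by hidden topics, in which $\Theta(k\log p)$ cascades are necessary and sufficient. Under the planted clique conjecture, polynomial-time algorithms need $k^{2-o(1)}$ cascades in the same ensemble. For $p\ge k^3$, this holds even for finding a constant fraction of the edges. The exponent is optimal, since $O(k^2\log p)$ cascades suffice in polynomial time. Unconditionally, a learner that looks at only $w$ children needs $\Omega(2^{-w}k^2\log p)$ cascades. The gap between $k$ and $k^2$ persists in continuous time with bounded transmission functions.

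## 1 Introduction

Online social networks record when users adopt a piece of content, but seldom who influenced them. The network inference problem asks for the influence graph behind such records. The main likelihood-based methods with guarantees [2, 3, 4] find the parents of each node separately, which is natural when all edges transmit independently. Real cascades, however, have topics, and an unobserved topic makes many edges transmit together [5, 6]. We show that this dependence can lower the sample complexity by a factor of the in-degree. We also show that efficient algorithms can obtain almost none of the saving, unless they can detect small planted cliques.

**Basic diffusion model.** In the Independent Cascade model [7], each edge of a directed graph carries a coin that is tossed once per cascade. A newly active node activates the out-neighbors whose coins succeed. In the continuous-time version [8], a successful attempt arrives after a random delay, and a node becomes active at the earliest arrival. We keep the coins entering any one node independent, and allow dependence between coins entering different nodes.

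**Related works.** Netrapalli and Sanghavi [2] showed that $O(k^2\log p)$ cascades suffice under correlation decay, and gave a lower bound of order $k\log p$. In continuous time, Daneshmand et al. [3] obtained $O(k^3\log p)$ under incoherence. Abrahao et al. [9] proved a lower bound of $\Omega(k^2/\log^2k)$ for single-source cascades on near-cliques. Pouget-Abadie and Horel [4] obtained $O(k\log p)$ measurements, with factors that depend on a restricted eigenvalue and on the smallest edge weight. Park and Honorio [1] proved $\Omega(k\log(p/k))$ for a two-layer network with edge probabilities of order $1/k$, in discrete and continuous time. Hoffmann et al. [6] learned mixtures of two graphs when the transmitting edges are observed. The lower bounds in these works are statistical. To our knowledge, no average-case computational lower bound on the number of cascades was known.

Our reduction builds on several earlier ideas. Berthet and Rigollet [10] used rows of a planted clique instance as samples, and Alon et al. [11] related planted clique to dependence among few bits. Changing the law of each entry according to an edge bit appears in [12, 13]. Dughmi [14] and Kothari et al. [15] hid one unknown clique among others planted by the reduction. Brennan and Bresler [16] obtained quadratic gaps for mixtures of sparse linear regressions from variants of the planted clique conjecture. Here we use only the standard conjecture, and every child retains the exact law of [1].

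Our results separate two readings of the bound in [1]. As a statistical bound that uses only the law of each child, its order $k\log p$ cannot be improved (Theorem 4). As a bound for efficient algorithms, it improves to $k^{2-o(1)}$ under the conjecture (Theorem 6), and it cannot exceed $O(k^2\log p)$.

## 2 Ensemble of Discrete-time Diffusion Networks

Fix $\theta_0\in(0,1)$ and let $\theta=1-\theta_0^{1/k}$, as in [1]. Then $\theta=\Theta(1/k)$ and $k\theta\le\log(1/\theta_0)$. Throughout, $p\ge2k$, $k$ is sufficiently large, and logarithms are natural. Implied constants may depend on the fixed model parameters.

### 2.1 A two-layer network with several children

We take $w$ disjoint copies of the network of [1]. Copy $c\in[w]$ has $p$ candidates and one child. Its parents are listed by an injection $\sigma_c:[k]\to[p]$, whose image is $\pi_c$. Nature picks the $\sigma_c$ independently and uniformly at random.

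In each cascade, the candidates have independent states $x_{c,i}\sim\mathrm{Bernoulli}(\theta_0)$. An array of coins $(b_{c,j})$ is drawn independently of $x$ and $\sigma$. The state of child $c$ is

$$y_c=b_{c,0}\vee\bigvee_{j=1}^k\big(b_{c,j}\wedge x_{c,\sigma_c(j)}\big).$$

The coin $b_{c,0}$ represents the external source, called $s_2$ in [1]. The learner sees $n$ independent samples of $(x,y)$ and must recover $\pi=(\pi_1,\dots,\pi_w)$.

A *coupled ensemble* is any law of the coins under which, for each $c$, the coins $b_{c,0},b_{c,1},\dots,b_{c,k}$ are independent with means $\theta_0,\theta,\dots,\theta$. The learner knows this law. In every coupled ensemble,

$$\mathbb P(y_c=0\mid x)=(1-\theta_0)(1-\theta)^{\sum_{i\in\pi_c}x_{c,i}},$$

so each copy alone is exactly the ensemble of [1].

Our main example is the *topic ensemble*. Fix $\eta\in(0,\theta_0/2]$ and put

$$\beta=\theta/\eta,\qquad \ell=\theta_0\big(1-\eta(1-\theta_0)\big).$$

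Note that $\ell\ge\theta_0/2\ge\eta$. Each cascade has two independent hidden variables, shared by all copies. The set of topics $B\subseteq[k]$ contains each $j$ independently with probability $\beta$. The strength $D$ of the external source has law $\mathbb P(D=d)=2^{-d-1}$ for $d\ge0$. Given $B$ and $D$, all of the following choices are independent.

- The coin $b_{c,j}$ succeeds with probability $\eta$ if $j\in B$, and fails otherwise.
- The external source makes one direct attempt on each child, which succeeds with probability $\ell$.
- The external source also acts on each child through $D$ unobserved parents. Each is active with probability $\theta_0$ and, if active, succeeds with probability $\eta$.

We set $b_{c,0}=1$ if any external attempt on child $c$ succeeds. This is a coupled ensemble, because $\beta\eta=\theta$ and

$$\mathbb P(b_{c,0}=0)=(1-\ell)\,\mathbb E(1-\eta\theta_0)^D=\frac{1-\ell}{1+\eta\theta_0}=1-\theta_0 .$$

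### 2.2 Lower Bounds with Fano's inequality

We begin by bounding the information that all children together carry about one parent. Let $\xi$ collect the states of the $wk$ parents. Write $\xi_j=x_{1,\sigma_1(j)}$, and let $\xi_{-j}$ denote the other $wk-1$ states. The quantity $I_j=\mathbb I(\xi_j;y\mid\xi_{-j})$ does not depend on $\sigma$.

**Lemma 1.** *In every coupled ensemble,*

$$\min_jI_j\le I^*:=\theta\min\Big\{\log2,\ \frac{C_02^w}{k}\Big\},\qquad C_0=\frac{1+\log(1/\theta_0)}{\min\{\theta_0,1-\theta_0\}}.$$

*Proof.* Write $b_j=b_{1,j}$. This coin is independent of $\xi$, and $\xi_j$ has no effect when $b_j=0$. Hence $I_j\le\mathbb I(\xi_j;y\mid\xi_{-j},b_j)\le\theta\log2$.

For the second bound, fix $\xi_{-j}$. Let $P^e$ denote probability given also $\xi_j=e$, and let $\bar P=\theta_0P^1+(1-\theta_0)P^0$. Bounding the KL divergence by the $\chi^2$ divergence gives

$$I_j\le\mathbb E_{\xi_{-j}}\sum_y\theta_0(1-\theta_0)\frac{(P^1(y)-P^0(y))^2}{\bar P(y)}.$$

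Raising $\xi_j$ can only raise $y_1$, and only when $b_j=1$. It does not affect the other children. Thus, with $e=y_1$,

$$|P^1(y)-P^0(y)|\le P^e(y,b_j=1),\qquad \bar P(y)\ge\mathbb P(\xi_j=e)P^e(y).$$

Each summand is therefore at most $P^e(y,b_j=1)^2/P^e(y)$. With the convention $0/0=0$, we obtain

$$I_j\le\frac1{\min\{\theta_0,1-\theta_0\}}\ \mathbb E_\xi\sum_y\frac{\mathbb P(y,b_j=1\mid\xi)^2}{\mathbb P(y\mid\xi)}.\tag{1}$$

Now fix $\xi$ and $y$, and put $v_j=\mathbb P(y,b_j=1\mid\xi)$. Since $b_1,\dots,b_k$ are independent, the matrix $(\mathbb Eb_ib_j)$ has largest eigenvalue $\theta(1-\theta)+k\theta^2$. By the Cauchy–Schwarz inequality,

$$\|v\|^4\le\mathbb P(y\mid\xi)\ \mathbb E\Big(\sum_jv_jb_j\Big)^2\le\mathbb P(y\mid\xi)\,\theta(1+k\theta)\|v\|^2 .$$

There are $2^w$ values of $y$, so summing (1) over $j$ gives $\sum_jI_j\le C_0\theta2^w$. ∎

**Theorem 2.** *In every coupled ensemble, if*

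$$n\le\frac{\log(p-k+1)-2\log2}{2I^*},$$

*then every learner has $\mathbb P[\hat\pi_1\ne\pi_1]\ge1/2$. Thus recovery requires*

$$n=\Omega\big(\max\{k,\ 2^{-w}k^2\}\log p\big).$$

*Proof.* Choose $j$ with $I_j\le I^*$, and reveal all of $\sigma$ except $\sigma_1(j)$. The missing value is uniform over $p-k+1$ candidates, and $\pi_1$ determines it.

Let $Q$ be the law of a cascade in which this parent is replaced by an extra unobserved node with the same state distribution. For every value of $\sigma_1(j)$, the law of a cascade has KL divergence $I_j$ from $Q$. The mutual information between $\sigma_1(j)$ and the data is therefore at most $nI^*$. Fano's inequality [17] bounds the error probability from below by

$$1-\frac{nI^*+\log2}{\log(p-k+1)}\ge\frac12 .\qquad∎$$

Any fixed subset of the copies is itself a coupled ensemble. Hence a learner that treats the copies separately needs $\Omega(k^2\log p)$ cascades, and reaching $O(k\log p)$ requires at least $\log_2k-O(1)$ copies. This is consistent with [4], whose bound worsens as the edge weights shrink.

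### 2.3 Matching Upper Bounds

We next show that $O(\log k)$ copies are enough. For the topic ensemble, define

$$\mu=\theta_0(1-\theta_0)\eta(1-\ell),\qquad \delta=e^{-w\mu^2/32},\qquad w^*=\lceil64\mu^{-2}\log k\rceil .$$

Let $q=\mathbb P(B=\{j\},D=0)=\beta(1-\beta)^{k-1}/2$, which is $\Theta(1/k)$.

Put $z_{c,i}=(x_{c,i}-\theta_0)y_c$. For a tuple $s\in[p]^w$, define

$$Z_s=\frac1w\sum_{c}z_{c,s_c},\qquad Z_s^c=Z_s-\frac{z_{c,s_c}}w,\qquad U_{s,c,i}=z_{c,i}\,\mathbf 1[Z^c_s\ge\mu/2].$$

The indicator uses the other copies to select the cascades of one topic. Let $s^j=(\sigma_1(j),\dots,\sigma_w(j))$. We say that $s$ is *near* topic $j$ if it agrees with $s^j$ in more than $3w/4$ coordinates.

**Lemma 3.** *In the topic ensemble with $w\ge32/\mu^2$, the following hold.*

1. *$\mathbb P[Z_{s^j}\ge7\mu/8]\ge q(1-\delta)$. If $s$ is near no topic, then $\mathbb P[Z_s\ge7\mu/8]\le\delta+(w\beta)^2$.*
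2. *If $i\notin\pi_c$, then $\mathbb EU_{s,c,i}=0$. If $s$ is near $j$ and $i=\sigma_c(j)$, then $\mathbb EU_{s,c,i}\ge q\mu/2$.*
3. *$\mathbb EU_{s,c,i}^2\le\delta+w\beta$. If $s$ is near some topic, then $\mathbb EU_{s,c,i}^2\le\delta+\beta$.*

*Proof.* Condition on $(B,D)$, which makes the copies independent. If $i=\sigma_c(j)$ with $j\in B$, then

$$\mathbb P(y_c=0\mid x_{c,i},B,D)=(1-\ell)(1-\eta x_{c,i})(1-\eta\theta_0)^{|B|+D-1},$$

and so

$$\mathbb E[z_{c,i}\mid B,D]=\mu(1-\eta\theta_0)^{|B|+D-1}\in[0,\mu].$$

For every other $i$, the conditional mean is zero. Each $z_{c,i}$ lies in an interval of length one. By Hoeffding's inequality, a deviation of $Z_s$ or $Z_s^c$ from its conditional mean by $\mu/8$ in a given direction has probability at most $\delta$.

(1) On the event $\{B=\{j\},D=0\}$, the mean of $Z_{s^j}$ is $\mu$. For the second claim, $s$ contains parents from at most $w$ topics, and two of these lie in $B$ with probability at most $(w\beta)^2$. Otherwise the conditional mean of $Z_s$ is at most $3\mu/4$.

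(2) If $i\notin\pi_c$, then $x_{c,i}$ is independent of $(y_c,Z^c_s)$. For the second claim, the two factors of $U_{s,c,i}$ are conditionally independent with nonnegative conditional means. On $\{B=\{j\},D=0\}$, the first factor has mean $\mu$, and $Z_s^c$ has mean at least $(3/4-1/w)\mu\ge5\mu/8$. Hence $\mathbb EU_{s,c,i}\ge q\mu(1-\delta)\ge q\mu/2$.

(3) We have $\mathbb EU_{s,c,i}^2\le\mathbb P[Z_s^c\ge\mu/2]$. The conditional mean of $Z_s^c$ is zero unless $B$ contains one of the at most $w$ topics represented in $s$. If $s$ is near $j$, this mean is below $\mu/4$ unless $j\in B$. ∎

**Theorem 4.** *For every $\sigma$, the parent sets can be recovered with probability at least $1-1/p$ in each of the following cases.*

- *(a) In any coupled ensemble with $w\le p$, from $O(k^2\log p)$ cascades in polynomial time.*
- *(b) In the topic ensemble with $32/\mu^2\le w\le w^*$, from $O\big(w(k^2e^{-w\mu^2/32}+kw)\log p\big)$ cascades in time $p^{O(w)}$.*
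- *(c) In the topic ensemble with $w=w^*$, from $O(k\log p)$ cascades in time $p^{O(\log k)}$.*

*Proof.* (a) The mean of $z_{c,i}$ is zero for a non-parent. For a parent it is $\theta\theta_0(1-\theta_0)^2(1-\theta\theta_0)^{k-1}=\Theta(1/k)$. Threshold each empirical mean at half this value, and apply Hoeffding's inequality and a union bound.

(b) Declare $i\in\pi_c$ if the empirical mean of $U_{s,c,i}$ is at least $q\mu/4$ for some $s$. By Lemma 3, the output is correct when every empirical mean is less than $q\mu/4$ from its expectation. By Bernstein's inequality, each of these $wp^{w+1}$ events fails with probability at most $2\exp\big(-\Omega(nq^2/(\delta+w\beta))\big)$. A union bound gives the claim.

(c) Here $\delta\le k^{-2}$. We use two independent batches of $m=\lceil Ck\log p\rceil$ cascades, where $C$ is a large constant.

Let $L$ be the set of tuples $s$ for which $Z_s\ge7\mu/8$ in at least $mq/2$ cascades of the first batch. By Lemma 3 and Chernoff's bound, $\mathbb P[s^j\notin L]\le e^{-mq/24}$. If $s$ is near no topic, the binomial tail bound gives

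$$\mathbb P[s\in L]\le\Big(\frac{2e(k^{-2}+w^2\beta^2)}{q}\Big)^{mq/2}\le k^{-mq/4}.$$

There are $p^w=k^{O(\log p)}$ tuples. Hence, with probability at least $1-1/(2p)$, the list $L$ contains every $s^j$, and every member of $L$ is near a topic.

Condition on a first batch with this property. Tuples near the same topic agree in more than $w/2$ coordinates. Tuples near different topics agree in fewer than $w/2$, because distinct $s^j$ differ in every coordinate. The learner can therefore split $L$ into $k$ classes and choose one representative of each.

Apply the rule from (b) to the second batch, using only these representatives. There are $kwp$ statistics, each with second moment at most $\delta+\beta=O(1/k)$. By Bernstein's inequality, each empirical mean deviates by $q\mu/4$ with probability at most $2e^{-\Omega(m/k)}$. A union bound completes the proof. ∎

Part (b) shows that the exponential dependence on $w$ in Theorem 2 is necessary. By part (c), the topic ensemble with $w=w^*$ has sample complexity $\Theta(k\log p)$.

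### 2.4 Lower Bounds with Planted Clique

From now on, $w=w^*$. Let $\mathbb G(N)$ be the uniformly random graph on $N$ vertices, and let $\mathbb G(N,K)$ be obtained from it by adding a clique on a uniformly random set of $K$ vertices. We use the following standard assumption [13, Conjecture 3.1].

**Planted clique conjecture.** *If $\limsup\log K/\log N<1/2$, then every sequence of randomized polynomial-time tests between $\mathbb G(N)$ and $\mathbb G(N,K)$ has type I plus type II error at least $1-o(1)$.*

As in [13], we assume that explicit expressions can be evaluated and biased bits can be sampled exactly.

The reduction uses one property of a single edge. Let $\nu$ be the law of a candidate's state. Let $a$ be the combined outcome at a child of two attempts: the direct external attempt, and the attempt of one parent in state $x$ whose topic is in $B$. Write $W(a\mid x)$ for its law, so that $W(0\mid x)=(1-\ell)(1-\eta x)$. Let $\bar W$ be the average of $W(\cdot\mid x)$ over $x\sim\nu$. Since $\ell\le W(1\mid x)\le2\ell$ and $(1-\ell)/2\le W(0\mid x)\le1-\ell$,

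$$\Lambda(x,a):=\frac{W(a\mid x)}{\bar W(a)}\le2.\tag{2}$$

Suppose that each copy has a known set $V_c$ of $k$ candidates, containing an unknown element $s_c$. A *$\rho$-row* is an array $(A_{c,i})_{c\in[w],\,i\in V_c}$ of independent fair bits, except that with probability $\rho$ all $w$ bits $A_{c,s_c}$ are overwritten by ones.

**Lemma 5.** *Let $\rho\ge2\beta$ be known, and let $\sigma_c(2),\dots,\sigma_c(k)$ be known and lie outside $V_c$. There is a polynomial-time procedure that does not use $s$ and turns a $\rho$-row into an exact sample of the topic ensemble with $\sigma_c(1)=s_c$ for all $c$.*

*Proof.* We first rewrite the ensemble so that topic 1 takes the place of an unobserved parent. Let $H=D+\mathbf 1[1\in B]$. For $h\ge1$,

$$\mathbb P(H=h)=(1+\beta)2^{-h-1},\qquad \mathbb P(1\in B\mid H=h)=\alpha:=\frac{2\beta}{1+\beta}.$$

Thus a cascade can be generated by first drawing $H$ and $B\setminus\{1\}$. If $H=0$, topic 1 is absent and the cascade can be simulated without $s$.

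If $H\ge1$, each child has $H-1$ unobserved parents and one *special* parent. With probability $\alpha$, the special parent is $s_c$ in every copy. Otherwise it is unobserved in every copy. Let $a_c$ be the combined outcome of the special parent and the direct attempt. The variables $a_c$ and $(x_{c,i})_{i\in V_c}$ then follow a mixture of two laws.

- With probability $\alpha$, the pairs $(x_{c,s_c},a_c)$ are independent with law $\nu(dx)W(da\mid x)$, and all other states are independent draws from $\nu$.
- Otherwise, all states have law $\nu$, all $a_c$ have law $\bar W$, and everything is independent.

We produce this mixture from the row. By (2),

$$\nu_a^1(dx)=\Lambda(x,a)\,\nu(dx),\qquad \nu_a^0(dx)=(2-\Lambda(x,a))\,\nu(dx)$$

are probability distributions, and their average is $\nu$. Draw the $a_c$ independently from $\bar W$. With probability $\alpha/\rho$, use the row: draw $x_{c,i}$ from $\nu_{a_c}^{A_{c,i}}$, independently for all $c$ and $i\in V_c$. Otherwise draw these states independently from $\nu$.

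A fair bit yields a state with law $\nu$ that is independent of $a_c$. An overwritten bit yields a pair with law $\bar W(da)\nu^1_a(dx)=\nu(dx)W(da\mid x)$. The row is both used and overwritten with probability $\alpha$, so the mixture is exact.

Finally, draw the states outside $V_c$, and simulate the attempts of topics $2,\dots,k$ and of the $H-1$ unobserved parents. Combine these with $a_c$ to obtain the outcome at child $c$. No step uses $s$. ∎

We can now prove the main lower bound. The learner outputs a set $\hat\pi_c$ of $k$ candidates for each copy.

**Theorem 6.** *Fix $\gamma\in(0,1]$ and $\varepsilon>0$, and let $2k\le p\le k^{O(1)}$. Under the planted clique conjecture, no randomized polynomial-time learner given $n\le k^{2-\varepsilon}$ cascades of the topic ensemble achieves either of the following for infinitely many $k$:*

- *(i) $\mathbb P[\hat\pi=\pi]\ge\gamma$;*
- *(ii) $\mathbb E\sum_c|\hat\pi_c\cap\pi_c|\ge\gamma wk$, with $p\ge k^3$.*

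*If the conjecture holds for all $K=o(\sqrt N)$, then the conclusion holds for all $n=o(k^2)$.*

*Proof.* Suppose that such a learner exists. Let $N$ be an integer, specified at the end, with $n=o(N)$ and $k^{2-\gamma/4}\le N\le k^2$. Put

$$K=\lceil3\beta N\rceil=\Theta(N/k),\qquad \rho=\frac{K-w}{N-wk},\qquad u=\lceil\gamma w/2\rceil .$$

Then $2\beta\le\rho<1$. Also $2^{-u}\le k^{-\gamma}$, because $w\ge2\log_2k$.

*The test.* Given a graph on $N$ vertices, one trial has four steps.

1. Choose disjoint vertex blocks $V_1,\dots,V_w$ of size $k$, and $n$ further distinct vertices, uniformly at random. The adjacencies of each further vertex to the blocks form one row.
2. For each $c$, identify $V_c$ with a set of candidates by a uniformly random injection into $[p]$. Choose distinct $\sigma_c(2),\dots,\sigma_c(k)$ uniformly outside this set.
3. Apply the procedure of Lemma 5 to each row, and run the learner within its time bound.
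4. Let $J$ be the set of vertices $v$ such that $\hat\pi_c\cap V_c=\{v\}$ for some $c$. Report a clique if some $u$-subset of $J$ has at least $N2^{-u}+K/2$ common neighbors.

The last step examines at most $2^w=k^{O(1)}$ subsets, so a trial takes polynomial time.

Under $\mathbb G(N,K)$, call a trial *good* if each block contains exactly one clique vertex. Given the clique, this has probability at least

$$\Big(\frac{k(K-w)}N\Big)^w\Big(1-\frac K{N-wk}\Big)^{wk}\ge e^{-O(w)}=k^{-O(1)}.$$

We run polynomially many trials with independent random choices, so that some trial is good with probability $1-o(1)$. The test reports a clique if any trial does.

*Common neighbors.* We have $N2^{-u}\le k^{2-\gamma}$, $K=O(k)$ and $K=\Omega(k^{1-\gamma/4})$. By Bernstein's inequality, a $\mathrm{Bin}(M,2^{-u})$ variable with $M\le N$ deviates from its mean by $K/4$ with probability at most $\exp(-\Omega(k^{\gamma/2}))$. This allows a union bound over all $u$-sets of vertices, since $N^u=\exp(O(\log^2k))$.

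Under $\mathbb G(N)$, a $u$-set has $\mathrm{Bin}(N-u,2^{-u})$ common neighbors. With probability $1-o(1)$ no set passes step 4, so the type I error is $o(1)$.

Under $\mathbb G(N,K)$, a $u$-subset of the clique has $K-u+\mathrm{Bin}(N-K,2^{-u})$ common neighbors. The mean is at least $N2^{-u}+3K/4$, so with probability $1-o(1)$ every such subset passes. It remains to show that $J$ contains one with constant probability.

*The first good trial.* Condition on the clique and on the blocks of all trials, and consider the first good trial. This conditioning reveals no edge outside the clique. Let $s_c$ be the clique vertex in $V_c$.

The $n$ row vertices are drawn without replacement from $N-wk$ vertices, of which a fraction $\rho$ lie in the clique. For an urn with $M$ balls of two colors, $n$ draws with and without replacement differ by at most $4n/M$ in total variation [18, Theorem 4]. At a cost of $o(1)$, we may therefore treat the rows as independent $\rho$-rows. By Lemma 5 and step 2, the learner then receives $n$ independent cascades of the topic ensemble, with $\sigma$ uniform and $\sigma_c(1)=s_c$.

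Let $X$ be the fraction of copies with $\hat\pi_c\cap V_c=\{s_c\}$. In case (i), $\mathbb EX\ge\gamma$, since $\pi_c\cap V_c=\{s_c\}$.

In case (ii), the prior and the ensemble are invariant under a common permutation of the topics. Hence

$$\frac1w\sum_c\mathbb P[s_c\in\hat\pi_c]=\frac1{wk}\,\mathbb E\sum_c|\hat\pi_c\cap\pi_c|\ge\gamma .$$

Given $\sigma$, the set $V_c\setminus\{s_c\}$ is a uniform set of $k-1$ non-parents. It is conditionally independent of the cascades, whose law depends only on $\sigma$. It therefore meets $\hat\pi_c$ with probability at most $k^2/(p-k)=o(1)$.

In both cases $\mathbb EX\ge\gamma-o(1)$, so $\mathbb P[X\ge\gamma/2]\ge\gamma/2-o(1)$. On this event, $J$ contains $u$ clique vertices. The two errors of the test thus sum to at most $1-\gamma/2+o(1)$.

*Choice of $N$.* If $n\le k^{2-\varepsilon}$, take $N=\lceil k^{2-\zeta}\rceil$ with $\zeta=\min\{\varepsilon/2,\gamma/4\}$. Then

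$$\frac{\log K}{\log N}\to\frac{1-\zeta}{2-\zeta}<\frac12,$$

which contradicts the conjecture. If $n=o(k^2)$, take $N=\lceil\max\{k^{2-\gamma/4},k\sqrt n\}\rceil$. Then $n=o(N)$ and $K/\sqrt N=\Theta(\sqrt N/k)=o(1)$, which contradicts its stronger form. ∎

## 3 Ensemble of Continuous-time Diffusion Networks

In the continuous-time model of [1], an activated child draws its time from a fixed window, regardless of the times of its parents. If the transmission function does not depend on $\pi$, these times add no information, and Section 2 applies unchanged. We now treat additive delays as in [8], where the times are informative.

### 3.1 A two-layer network with additive delays

Let $f$ be a density on $[0,T]$. We keep the topic ensemble with $w=w^*$ and add independent times as follows.

- Each active candidate or unobserved parent has an activation time drawn from $f$. An inactive node has time $\infty$.
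- A successful attempt by a parent activated at time $t$ arrives at $t+\tau$, where $\tau\sim f$.
- A successful direct external attempt arrives at a uniform time in $[0,2T]$.

A child is activated at its earliest arrival. The learner sees the times of all candidates and children. Recording only which times are finite gives back the discrete-time ensemble.

### 3.2 Boundedness of Transmission Functions

We need only the upper half of the boundedness condition of [1]. In particular, $f$ may vanish at zero, as a truncated Rayleigh density does.

**Condition 1.** *There is a constant $\kappa_2$ such that $f(t)\le\kappa_2$ for all $t\in[0,T]$.*

Necessarily $T\kappa_2\ge1$. We fix $\eta=\theta_0/(8T\kappa_2)$.

Now let $\nu$ be the law of a candidate's time. Let $W(\cdot\mid t)$ be the law of the earlier of two arrivals: that of the direct attempt, and that of a parent with time $t$ whose topic is in $B$. We define $\bar W$ and $\Lambda$ as before, using densities on $[0,2T]$ and masses at $\infty$. We call $f$ *computable* if we can sample from $f$ and evaluate $\Lambda$ in polynomial time.

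### 3.3 Lower Bounds with Fano's inequality and Planted Clique

Two estimates carry the earlier proofs over. Define $I_j$ as in Section 2.2, with times in place of states.

**Lemma 7.** *Under Condition 1, $I_j\le\theta\log(4T\kappa_2)$ and $\Lambda\le2$.*

*Proof.* Let $t$ be the time of parent $\sigma_1(j)$, and let $\tau$ be its delay. Reveal all other underlying random variables, which are independent of $(t,\tau)$. The children then depend on $t$ only if $b_{1,j}=1$, and only through $t+\tau$. Hence $I_j\le\theta\,\mathbb I(t;t+\tau)$.

Whether $t$ is finite contributes at most $\log2$. Given that it is finite, $t+\tau$ has differential entropy at most $\log(2T)$, and $\tau$ has differential entropy at least $-\log\kappa_2$. This proves the first bound.

For $a\in[0,2T]$ and any $t$, including $t=\infty$,

$$(1-\eta)\frac{\ell}{2T}\le W(a\mid t)\le\frac\ell{2T}+\eta\kappa_2\le\frac32\cdot\frac\ell{2T}.$$

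The lower bound counts only the case in which the parent's coin fails, and the last inequality uses $\ell\ge\theta_0/2$. The mass at $\infty$ lies between $(1-\ell)(1-\eta)$ and $1-\ell$. Since $\eta\le1/8$, we get $\Lambda\le12/7$. ∎

**Theorem 8.** *Under Condition 1, the following hold in the continuous-time topic ensemble.*

1. *Exact recovery has sample complexity $\Theta(k\log p)$.*
2. *Exact recovery is possible in polynomial time from $O(k^2\log p)$ cascades.*
3. *If $f$ is computable, then Theorem 6 holds for this ensemble. In particular, for $p\le k^{O(1)}$, polynomial-time learners need $k^{2-o(1)}$ cascades under the planted clique conjecture.*

*Proof.* By Lemma 7 and the proof of Theorem 2, every learner fails with probability at least $1/2$ when

$$n\le\frac{\log(p-k+1)-2\log2}{2\theta\log(4T\kappa_2)}.$$

Both upper bounds follow by discarding the times and applying Theorem 4.

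For the last claim, Lemma 7 gives (2), so the distributions $\nu_a^0$ and $\nu_a^1$ of Lemma 5 exist. Each can be sampled by rejection from $\nu$, with overall acceptance probability $1/2$. Stopping each sampler after $k$ rounds adds a total error of $k^{O(1)}2^{-k}$. The proof of Lemma 5 now applies, with the child's time defined as the minimum of $a_c$ and the other arrivals. The proof of Theorem 6 uses only that lemma and the symmetry of the topics. ∎

We finish with the transmission function used as the example in [1].

**Corollary 9 (Exponential Distribution).** *Let $f(t)=\lambda e^{-\lambda t}/(1-e^{-\lambda T})$ on $[0,T]$, and let $2k\le p\le k^{O(1)}$. The continuous-time topic ensemble has sample complexity $\Theta(k\log p)$. Under the planted clique conjecture, no polynomial-time algorithm attains this order.*

*Proof.* Condition 1 holds with $\kappa_2=\lambda/(1-e^{-\lambda T})$. We can sample from $f$ by inversion. Since $(f*f)(a)=\kappa_2^2e^{-\lambda a}\min\{a,2T-a\}$ on $[0,2T]$, both $W$ and $\bar W$ have closed forms. Thus $f$ is computable, and Theorem 8 applies. ∎

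## 4 Conclusion

We have constructed discrete-time and continuous-time diffusion networks in which the order $k\log p$ of [1] is statistically tight, while efficient recovery needs $k^{2-o(1)}$ cascades under the planted clique conjecture. In these networks, a correlation test at each child loses a factor of $k$ statistically, yet is optimal among polynomial-time methods up to a factor of $k^{o(1)}$.

Two questions remain. Our hard ensemble uses dependence between the coins of different children, and we do not know whether such a gap can occur with independent coins, independent seeds and no hidden nodes. Also, under the stronger form of the conjecture, a factor of $\log p$ still separates our lower and upper bounds for efficient algorithms.
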